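# Slate bandits with dependent slots: which symmetric reward functions can be learned, and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider slate bandits with $M$ slots, $K$ base actions per slot, a known non-separable reward function and arbitrary dependence between the slots. For every symmetric reward function on a fixed finite set of reward levels, we bound the minimax regret per round from above and below by the error of approximating that function with interactions of order $\Theta(\sqrt{M\log T})$. This gives a necessary and sufficient condition for regret $\mathrm{poly}(M)\,T^{\alpha}$ with $\alpha<1$. When the reward is given by a fixed link function, we also determine the best exponent. It equals $\max\{2/3,\ (2K-2)/(2K-2+\sigma)\}$ whenever an explicit analyticity index $\sigma$ of the link is finite. Explore-then-commit attains this exponent, and no adaptive policy improves on it.

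**Keywords:** slate bandits, combinatorial bandits, dependent rewards, approximate degree.

## 1 Introduction

A publisher that sells an impression through header bidding sets one reserve price per platform and collects the largest of the resulting revenues. An engineer who designs a $k$-out-of-$M$ system picks one component per position and obtains the $k$-th longest lifetime. Both face a slate bandit problem with a non-separable reward, and the number of slates, $K^M$, can far exceed the horizon $T$.

Rhuggenaath, Akcay, Zhang and Kaymak [1] showed that regret of order $T^{2/3}$, up to logarithms and factors polynomial in $M$ and $K$, is possible for every known bounded reward function when the slots are independent. They left the dependent case open. It matters in both examples, since all platforms auction the same impression and all components share an environment.

This paper answers the question for symmetric reward functions. Write $\mathcal R^*(T,M)$ for the minimax regret. Write $\mathcal E_d(f)$ for the uniform distance from the reward function $f$ to the sums of functions of at most $d$ slots each. The contributions are the following.

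- **A law for all symmetric rewards (Theorem 1).** For fixed $K$ and a fixed finite set of reward levels,
$$\frac{\mathcal E_{\lfloor\sqrt{8M\log 4T}\rfloor}(f)}{\mathrm{poly}(M)}\ \le\ \frac{\mathcal R^*(T,M)}{T}\ \le\ 2\,\mathcal E_{\lfloor c\sqrt{M\log T}\rfloor}(f)+\frac{\mathrm{poly}(M)}{T^{1/4}} .$$
- **A dichotomy (Corollaries 1 and 2).** Regret $\mathrm{poly}(M)T^\alpha$ is possible for some $\alpha<1$ if and only if $\mathcal E_d(f)\le \mathrm{poly}(M)e^{-\Omega(d^2/M)}$. The condition does not involve $K$. The $k$-th largest reward satisfies it exactly when $\min\{k,M+1-k\}=O(\log M)$.
- **Exact exponents (Theorem 2).** For a fixed link function, the best $\alpha$ can be read from its generating function. Every value in $[2/3,1]$ occurs.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the algorithm and all proofs. Section 5 lists what remains open.

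## 2 Related Literature

Earlier results differ in the dependence they allow, in the reward function and in the benchmark. For additive rewards, dependence is compatible with $\sqrt T$ regret [2, 3]. For non-additive rewards, [1, 4, 5] assume independence. For the maximum and other submodular rewards, [8, 9] allow arbitrary inputs but compete with a constant fraction of the optimum.

Two papers on choosing subsets of arms are closest to this one. Simchowitz, Jamieson and Recht [6] show that dependence can force exhaustive search when the reward is the maximum. Their gaps are exponentially small, and they ask whether high-order dependence can otherwise be neglected. Chen, Han and Wang [7] study general link functions with an adversary and slate-level feedback. They keep the size of the subset constant and find that the exact degree of the link determines the regret. Here the number of slots grows and slot-level rewards are observed, and approximation at degree $\sqrt{M\log T}$ takes the place of exact degree.

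Several tools come from other areas. Evaluating a maximum from random slates is an instance of lossy population recovery [10], whose sample complexity was determined in [11, 12]. The use of analytic functions on discs tangent to the unit circle follows those papers. Their lower bounds concern passive estimation and do not cover a policy that chooses what to observe. The scale $\sqrt{M\log T}$ also appears in the estimation of binomial mixtures [13]. Diagonalizing conditional expectations by orthogonal polynomials is classical [14]. Our second lower bound uses a graph covered by induced matchings, in the spirit of [15]. It makes informative actions costly, as is usual for feedback graphs [16].

## 3 Problem formulation

### 3.1 Problem definition and notation

Let $M,K\ge2$, and let $\mathcal B=\{1,\dots,K\}^M$ be the set of slates. A *table* $Y=(Y_i(a))$ lists the reward of every base action $a$ in every slot $i$. Put $Y[b]=(Y_1(b_1),\dots,Y_M(b_M))$. For a binary table, $|Y[b]|$ is the number of ones in $Y[b]$.

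**Assumption 1.** The tables of different rounds are i.i.d., with entries in a set $\Sigma\subseteq[0,1]$. The joint law of the entries is arbitrary and unknown.

**Assumption 2.** The reward function $f:\Sigma^M\to[0,1]$ is known and is invariant under permutations of its arguments.

In each round $t$:

1. the agent chooses $b_t\in\mathcal B$, and a fresh table $Y$ is drawn;
2. the agent sees $Y[b_t]$ and earns $f(Y[b_t])$.

Let $\mu(b)=\mathbb E f(Y[b])$. The regret is $T\max_b\mu(b)-\mathbb E\sum_t\mu(b_t)$. Its infimum over policies and supremum over laws is $\mathcal R^*(T,M)$. For a sequence of reward functions, one for each $M$, call $\alpha$ *attainable* if there is a $C$ with
$$\mathcal R^*(T,M)\le CM^CT^\alpha\qquad\text{for all }M,T .$$
Constants $c,C$ may change from line to line and may depend on $K$. They never depend on $M$ or $T$.

We treat two settings. In the first, $\Sigma$ has $S<\infty$ elements and $f$ is any symmetric function. In the second, $\Sigma=[0,1]$ and $f$ is given by a *link* $\varphi:\{0,1,2,\dots\}\to[0,1]$:
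$$f_\varphi(y)=\int_0^1\varphi\big(\#\{i:y_i>\xi\}\big)\,d\xi .\tag{3.1}$$
This is a constant plus a linear combination of the order statistics of $y$. On binary vectors it equals $\varphi(\sum_iy_i)$.

**Example 1.** Let $M=K=2$ and $f=\max$. Let $Y_1(1)=Z$ and $Y_2(1)=Z'$ be independent fair bits. In one instance $(Y_1(2),Y_2(2))=(Z',1-Z)$, and in another it equals $(1-Z',Z)$. The only optimal slate is $(1,2)$ in the first instance and $(2,1)$ in the second. The algorithm of [1] explores only $(1,1)$ and $(2,2)$, which show two independent fair bits in both instances. Its regret is therefore linear in one of them. ∎

### 3.2 Example applications

Header bidding has the link $\varphi(n)=\mathbb I\{n\ge1\}$, and a $k$-out-of-$M$ system has $\varphi(n)=\mathbb I\{n\ge k\}$. In a recommender system with binary relevance, suppose that a user ignores each relevant item independently with probability $r$. Then the click probability is $\varphi(n)=1-r^n$. A logit choice model gives $\varphi(n)=n/(n+1)$.

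## 4 Algorithms and Analysis

### 4.1 The ETC-DEP algorithm

A uniformly random slate $b'$ agrees with any given $b$ in about $M/K$ slots, so it reveals a random sample of $Y[b]$. The algorithm extrapolates from that sample. An *$(\varepsilon,B)$-estimator* is a function $\hat Y(b;b',Y[b'])\in[-B,B]$ whose mean over uniform $b'$ is within $\varepsilon$ of $f(Y[b])$, for every $b$ and every fixed table $Y$.

> **Algorithm 1 (ETC-DEP).** Input: an estimator $\hat Y$ and an integer $N\le T$.
>
> **Explore phase.** Play $N$ independent uniformly random slates. For each $b$, let $\hat\mu(b)$ be the average of the $N$ resulting values of $\hat Y(b;\cdot)$.
>
> **Commit phase.** Play a maximizer $\hat b$ of $\hat\mu$ in all remaining rounds.

**Lemma 1.** *With an $(\varepsilon,B)$-estimator, the regret of ETC-DEP is at most $N+2\varepsilon T+BT\sqrt{2M\log K/N}$.*

*Proof.* Let $b^*$ be optimal and put $e(b)=\hat\mu(b)-\mathbb E\hat\mu(b)$. Then $\mu(b^*)-\mu(\hat b)\le2\varepsilon+\max_be(b)-e(b^*)$. Each $e(b)$ is centered and sub-Gaussian with variance proxy $B^2/N$. Hence $\mathbb E\max_b e(b)\le B\sqrt{2\log|\mathcal B|/N}$. ∎

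For $f_\varphi$ it suffices to construct an estimator for binary tables. Applying it to the table $\mathbb I\{Y>\xi\}$ and integrating over $\xi$ preserves $\varepsilon$ and $B$.

Both lower bounds use the following standard change of measure.

**Lemma 2.** *Let $Y$ be a table on a probability space with law $P_0$. For $x$ in a finite set, let $P_x$ have density $1+u_x$, where $|u_x|\le\frac12$. Put $\chi(b)=\operatorname{avg}_x\mathbb E_0\big(\mathbb E_0[u_x\mid Y[b]]\big)^2$. For any policy and any events $\mathcal A_x$ determined by its history,*
$$\operatorname{avg}_xP_x(\mathcal A_x)\le\operatorname{avg}_xP_0(\mathcal A_x)+\Big(\tfrac12\,\mathbb E_0\textstyle\sum_t\chi(b_t)\Big)^{1/2}.$$

*Proof.* The likelihood ratio of $Y[b]$ is $1+u$, where $u=\mathbb E_0[u_x\mid Y[b]]$ has mean zero. Since $-\log(1+u)\le-u+u^2$, the Kullback–Leibler divergence of one observation, from $P_0$ to $P_x$, is at most $\mathbb E_0u^2$. Apply the chain rule, Pinsker's inequality and Jensen's inequality. ∎

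### 4.2 Regret bounds for all symmetric reward functions

Let $|\Sigma|=S$ and $D=(M+1)^{S-1}$. Draw $\Theta$ uniformly from the probability simplex on $\Sigma$, and then draw $Z_1,\dots,Z_M$ independently from $\Theta$. Let the *histogram* $n^{(m)}$ count the occurrences of each of the first $S-1$ levels among $Z_1,\dots,Z_m$, and put $n=n^{(M)}$. Each $n^{(m)}$ is uniform over at most $D$ values. Thus every function $h$ of $n^{(m)}$ satisfies
$$\|h\|_\infty^2\le D\|h\|_2^2.\tag{4.1}$$

Symmetric functions are exactly the functions of $n$. Let $V_j$ be the polynomials in $n$ of degree at most $j$. These are the symmetrized sums of functions of at most $j$ slots. So $V_M$ contains every symmetric function, and $\mathcal E_d(f)=\min_{p\in V_d}\|f-p\|_\infty$. Let $U_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$. For $m\le M$, define
$$A_mg=\mathbb E\big[\mathbb E[g\mid n^{(m)}]\mid n\big],\qquad L_mg=\mathbb E\big[\mathbb E[g\mid n^{(m)},\Theta]\mid n\big].$$

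**Lemma 3.** *Both operators act on $U_j$ as nonnegative scalars. If $m\ge1$ and $j\le m/2$, the scalar of $A_m$ is at least $e^{-2j(j+S)/m}$. The scalar of $L_m$ is at most $e^{-j^2(M-m)/(2M^2)}$.*

*Proof.* Both operators are self-adjoint. We show that each maps a monomial of degree $j$ to a multiple of itself, depending only on $j$, plus terms of lower degree. It then preserves every $V_j$ and acts on $U_j$ as that multiple.

Write $x^{\underline j}$ and $x^{\overline j}$ for falling and rising factorials, taken coordinatewise for a multi-index $\gamma$. For $|\gamma|=j$, the hypergeometric, multinomial and Dirichlet moments are
$$\mathbb E[(n^{(m)})^{\underline\gamma}\mid n]=\frac{m^{\underline j}}{M^{\underline j}}\,n^{\underline\gamma},\qquad 
\mathbb E[(n^{(m)})^{\underline\gamma}\mid\Theta]=m^{\underline j}\,\Theta^\gamma,\qquad 
\mathbb E[\Theta^\gamma\mid n^{(m)}]=\frac{(n^{(m)}+\mathbf 1)^{\overline\gamma}}{(m+S)^{\overline j}} .$$

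By the third formula and the tower property,
$$\mathbb E[(n+\mathbf 1)^{\overline\gamma}\mid n^{(m)}]=\frac{(M+S)^{\overline j}}{(m+S)^{\overline j}}\,(n^{(m)}+\mathbf 1)^{\overline\gamma}.$$
Combined with the first formula, this shows that the scalar of $A_m$ is
$$\frac{m^{\underline j}(M+S)^{\overline j}}{M^{\underline j}(m+S)^{\overline j}} .$$
For $j\le m/2$ it is at least $\prod_{i<j}\big(1+\frac{S+2i}{m-i}\big)^{-1}\ge e^{-2j(j+S)/m}$.

For $L_m$, expand $n^{\underline\gamma}=(n^{(m)}+(n-n^{(m)}))^{\underline\gamma}$ by Vandermonde's identity. Given $(n^{(m)},\Theta)$, the second summand is multinomial. Given $n$, the variables $n^{(m)}$ and $\Theta$ are independent. The scalar is therefore
$$\sum_{r=0}^j\binom jr\frac{m^{\underline{j-r}}}{M^{\underline{j-r}}}\,\frac{(M-m)^{\underline r}}{(M+S)^{\overline r}}=\mathbb E\prod_{l<R}\frac{M-j+1+l}{M+S+l}\le\mathbb E\Big(1-\frac j{2M}\Big)^R .$$
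Here $R$ is hypergeometric: it counts the marked objects in $j$ draws from $M$ objects, of which $M-m$ are marked. Drawing with replacement can only increase the mean of a convex function of $R$ [17, Theorem 4]. This gives the bound $\big(1-\frac{j(M-m)}{2M^2}\big)^j$. ∎

The operator $A_m$ gives the upper bound in the next theorem, and $L_m$ gives the lower bound.

**Theorem 1.** *There are $c,C>0$, depending only on $K$ and $S$, such that for every symmetric $f:\Sigma^M\to[0,1]$ and every $T$:*

1. *$\mathcal R^*(T,M)\le2T\,\mathcal E_d(f)+CM^{S/2}T^{3/4}$ for $d=\lfloor c\sqrt{M\log T}\rfloor$;*
2. *$\mathcal R^*(T,M)\ge T\,\mathcal E_d(f)/(6D)$ for every $d$ with $(d+1)^2\ge8M\log(4T)$.*

*Proof.* **Upper bound.** We claim that for every $d$ there is an $(\mathcal E_d(f),\,4\sqrt De^{C_1d^2/M})$-estimator, where $C_1=\max\{2K(S+1),4K^2\log K\}$. For $d=0$ a constant will do. Otherwise put $m=\lfloor M/K\rfloor$.

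If $2d>m$, then $d>M/(2K)$. The estimator $K^M\mathbb I\{b'=b\}f(Y[b'])$ is unbiased, and $K^M\le e^{C_1d^2/M}$.

If $2d\le m$, let $p\in V_d$ be a best uniform approximation of $f$, so that $\|p\|_\infty\le2$. By Lemma 3, $A_m$ is invertible on $V_d$. Put $h=\mathbb E[A_m^{-1}p\mid n^{(m)}]$. Then
$$\mathbb E[h\mid n]=p,\qquad\|h\|_2^2=\langle A_m^{-1}p,p\rangle\le4e^{2d(d+S)/m}.$$
The identity says that $h$, applied to a uniformly random set of $m$ coordinates of any $y\in\Sigma^M$, has mean $p(y)$.

The slate $b'$ agrees with $b$ in at least $m$ slots with some probability $w\ge\frac12$. On that event, average $h/w$ over the $m$-element subsets of the agreeing slots. Otherwise output $0$. This estimator has mean $p(Y[b])$. The claimed bound on its size follows from (4.1) and $m\ge M/(2K)$.

Now take $c^2=1/(8C_1)$, so that $B\le4\sqrt D\,T^{1/8}$, and apply Lemma 1 with $N=\lceil T^{3/4}\rceil$.

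**Lower bound.** We may assume $\mathcal E_d(f)>0$, so $d<M$. Let $g_0$ be the component of $f$ orthogonal to $V_d$, and put $g=g_0/\|g_0\|_\infty$. Since $\|g_0\|_\infty\ge\mathcal E_d(f)$, (4.1) gives
$$\Gamma:=\langle f,g\rangle=\|g_0\|_2^2/\|g_0\|_\infty\ge\mathcal E_d(f)/D.$$
Put $\lambda=e^{-(d+1)^2/(8M)}\le1/(4T)$.

Under $P_0$, each round draws a new $\Theta$ and fills the whole table independently from $\Theta$. For a slate $x$, let $P_x$ have density $1+\frac12g(Y[x])$. Under $P_x$, the slate $x$ has mean reward $\mathbb Ef+\Gamma/2$.

Suppose that $b$ agrees with $x$ in $m$ slots. Under $P_0$, the vectors $Y[b]$ and $Y[x]$ are independent given $\Theta$ and the shared entries. Hence
$$\mathbb E_0\big[f(Y[b])g(Y[x])\big]=\langle f,L_mg\rangle,\qquad\mathbb E_0\big(\mathbb E_0[g(Y[x])\mid Y[b]]\big)^2\le\langle g,L_mg\rangle .$$
Call $b$ *far* from $x$ if $m\le3M/4$. In that case Lemma 3 bounds the two right-hand sides by $\lambda\Gamma$ and $\lambda$. In particular, a far slate has regret at least $(1-\lambda)\Gamma/2\ge3\Gamma/8$ under $P_x$.

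By Hoeffding's inequality, a fixed $b$ fails to be far from a uniform $x$ with probability at most $e^{-M/8}\le\lambda$. Thus $\chi(b)\le\lambda/2$ for every $b$. Apply Lemma 2 to the event that some played slate is not far from $x$. Its average probability is at most $T\lambda+\sqrt{T\lambda/4}\le\frac12$. The average regret is therefore at least $3\Gamma T/16$. ∎

**Corollary 1.** *Fix $K$ and $S$. For a sequence $(f_M)$ of symmetric reward functions, some $\alpha<1$ is attainable if and only if there are $c,C>0$ such that*
$$\mathcal E_d(f_M)\le CM^Ce^{-cd^2/M}\qquad\text{for all }d,M.\tag{4.2}$$
*The same holds for rewards (3.1), with links that may depend on $M$, if $\mathcal E_d$ is computed on $\{0,1\}^M$.*

*Proof.* Condition (4.2) is sufficient by part 1. For necessity, use part 2 with $T=\lfloor\frac14e^{(d+1)^2/(8M)}\rfloor$. If this number is zero, (4.2) is trivial for that $d$. For (3.1), estimators extend by integration, and binary tables remain admissible in the lower bound. ∎

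**Corollary 2.** *Let the reward be the $k$-th largest slot-level reward, where $k=k(M)$, and put $\ell=\min\{k,M+1-k\}$. Some $\alpha<1$ is attainable if and only if $\ell=O(\log M)$.*

*Proof.* Condition (4.2) says that degree $O(\sqrt{M\log(M/\varepsilon)})$ suffices for error $\varepsilon$. By the theorems of Paturi [18] and de Wolf [19], the least degree that approximates $\mathbb I\{\sum_iy_i\ge k\}$ within $\varepsilon\in[2^{-M},\frac13]$ is $\Theta(\sqrt{M\ell}+\sqrt{M\log(1/\varepsilon)})$. For smaller $\varepsilon$, degree $M$ suffices. ∎

Under independence the maximum and the median both admit the exponent $2/3$ [1]. Under dependence the maximum admits an exponent below one and the median does not.

### 4.3 Regret exponents for a fixed link: upper bound

Fix a link $\varphi$ that does not depend on $M$. From here on, constants may depend on $\varphi$. Let $\alpha_K(\varphi)$ be the infimum of the attainable exponents. Define
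$$\hat\varphi(z)=\sum_{n\ge0}\varphi(n)z^{-n-1},\qquad s(z)=\frac{1+z}{1-z},\qquad z(s)=\frac{s-1}{s+1}.$$
The series converges for $|z|>1$, which is the half-plane $\operatorname{Re}s<0$. For $0<c\le1$, the disc $|z-(1-c)|<c$ is the half-plane $\operatorname{Re}s>1/c-1$.

The *index* $\sigma(\varphi)\in[0,\infty]$ is the supremum of those $\sigma>0$ for which $\hat\varphi(z(s))$ extends holomorphically to $\operatorname{Re}s<\sigma$ and is bounded there by a polynomial in $|s|$. It is zero if there is no such $\sigma$.

**Proposition 1.** *If $0<\sigma<\sigma(\varphi)$ and $\sigma\le K-1$, then ETC-DEP attains $\alpha=(2K-2)/(2K-2+\sigma)$.*

*Proof.* Choose $\sigma'\in(\sigma,\sigma(\varphi))$. In the $z$-plane, translate the circle $\operatorname{Re}s=\sigma$ to the right by $\lambda=c/M$, where $c\le1$ is a small constant. The translated circle encloses the closed disc $\operatorname{Re}s\ge\sigma'$ and is at distance $\lambda$ from $z=1$. So $|\hat\varphi|\le CM^C$ on it. Cauchy's formula $\varphi(n)=\frac1{2\pi i}\oint z^n\hat\varphi(z)\,dz$ then gives
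$$\varphi(n)=\int(z(s_0)+\lambda)^n\,d\nu(s_0),$$
where $\nu$ is a complex measure on the line $\operatorname{Re}s_0=\sigma$ with total variation at most $CM^C$.

Let $a\ge0$ and $n\le M$. The function $s\mapsto(z(s)+\lambda)^ne^{a(s-s_0)}$ is bounded and holomorphic on the strip $0\le\operatorname{Re}s\le K-1$. Its value at $s_0$ is therefore its integral against the harmonic measure $\omega_{s_0}$ on the two boundary lines. (If $\sigma=K-1$, this measure is a point mass.)

On the left line, the modulus of the function is at most $e^{1-a\sigma}$. On the right line, $w(s)=1+K(z(s)+\lambda-1)$ satisfies
$$|w(s)|\le1+K/M,\qquad\mathbb E\,w(s)^{\mathrm{Bin}(n,1/K)}=(z(s)+\lambda)^n .$$
For $0\le j\le M$, put
$$h(j)=\operatorname{Re}\int\!\!\int_{\operatorname{Re}s=K-1}w(s)^je^{a(s-s_0)}\,d\omega_{s_0}(s)\,d\nu(s_0).$$

For a binary table, the number of ones in the slots where $b'$ agrees with $b$ is $\mathrm{Bin}(|Y[b]|,1/K)$. Applying $h$ to this number gives a $(CM^Ce^{-a\sigma},\,CM^Ce^{a(K-1-\sigma)})$-estimator. Use Lemma 1 with $e^a=T^{1/(2K-2+\sigma)}$ and $N=\lceil T^\alpha\rceil$. ∎

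### 4.4 Regret exponents for a fixed link: lower bound

We show that small regret forces $\hat\varphi$ to extend analytically. The instances of Theorem 1 are too coarse for this. We build a block of slots in which random *sources* place ones in the table, together with many special slates called *codewords*. Each codeword collects almost all the ones placed by $K$ particular sources. For most codewords, any fixed slate sees only about a $1/K$ fraction of those ones.

The first lemma describes one source.

**Lemma 4.** *Let $0<\eta<1$, $\rho=1-\eta$ and $\tau\in\mathbb R$. Let $\mathbb P(N=k)=\eta\rho^k$ for $k\ge0$. Let $I$ be holomorphic on the unit disc with $|I|\le1$, and let $\psi(k)$ be the $k$-th Taylor coefficient of*
$$G(z)=\frac{I(z)}{(1-i\tau(1-z))^2}.$$
*Then $|\psi|\le1$ and $\mathbb E[\psi(N)z^N]=\eta G(\rho z)$. If $I=e^{-as(z)}$ with $a\ge0$, and $N'\sim\mathrm{Bin}(N,p)$, then*
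$$\mathbb E\big|\mathbb E[\psi(N)\mid N']\big|^2\le\exp\Big(-2a\Big(\frac1{p+\eta}-1\Big)\Big).$$

*Proof.* The mean of $|1-i\tau+i\tau z|^{-2}$ on the unit circle is $1/(|1-i\tau|^2-\tau^2)=1$. This gives $|\psi|\le1$. The formula for the generating function is immediate.

Let $p>0$; the case $p=0$ follows by continuity. Put $c=\eta+\rho p$ and $r=\rho p/c$. Then $\mathbb P(N'=j)=(1-r)r^j$. The numbers $e_j=\mathbb E[\psi(N)\mathbb I\{N'=j\}]$ satisfy $\sum_je_jw^j=\eta G(1-c+\rho pw)$. By Parseval's identity,
$$\mathbb E\big|\mathbb E[\psi(N)\mid N']\big|^2=\sum_j\frac{|e_j|^2}{(1-r)r^j}=\frac{\eta^2}{1-r}\operatorname*{avg}_{|w|=r^{-1/2}}|G(1-c+\rho pw)|^2 .$$
The argument of $G$ lies in the disc $|z-(1-c)|<c$, where $|I|\le e^{-a(1/c-1)}$. After this factor is taken out, what remains is the same quantity for $I=1$, which is at most $1$. Finally, $c\le p+\eta$. ∎

The next lemma prevents a slate from concentrating on the sources of many codewords. Let $W$ be a uniformly random invertible $q\times q$ matrix over $\mathbb F_2$. Let $x_j$ be row $j$ of $W$ and $y_j$ column $j$ of $W^{-1}$, so that $\langle x_j,y_k\rangle=\mathbb I\{j=k\}$. Put $h_j=(x_j,y_j)$ and $H=\{(x,y):\langle x,y\rangle=1\}$.

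**Lemma 5.** *Each $h_j$ is uniform on $H$. If $q\ge16$, every real function $Z$ of $W$ satisfies $\sum_j\operatorname{Var}(\mathbb E[Z\mid h_j])\le2\operatorname{Var}Z$.*

*Proof.* Once $h_j$ is prescribed, the other rows form an arbitrary ordered basis of $y_j^\perp$. This proves uniformity. Likewise, for $j\ne k$, the pair $(h_j,h_k)$ is uniform on the set of $((x,y),(x',y'))\in H^2$ with $\langle x,y'\rangle=\langle x',y\rangle=0$. If $H$ has density $\kappa$ in $\mathbb F_2^{2q}$, this set has density $\kappa(1-2^{1-q})/8\ge\kappa/16$ in $\mathbb F_2^{4q}$.

Let $v,v'$ be centered functions on $H$, extended by zero. The two orthogonality conditions have indicator
$$\tfrac14\big(1+(-1)^{\langle x,y'\rangle}\big)\big(1+(-1)^{\langle x',y\rangle}\big).$$
Multiply it by $v(x,y)v'(x',y')$ and average over $\mathbb F_2^{4q}$. The constant term vanishes. By Parseval's identity, each of the other three is at most $\frac14 2^{-q/2}\kappa\|v\|\|v'\|$ in absolute value, with norms in $L^2(H)$. Therefore
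$$|\mathbb E\,v(h_j)v'(h_k)|\le12\cdot2^{-q/2}\|v\|\|v'\|\le\|v\|\|v'\|/q.$$

Take $v_j=\mathbb E[Z\mid h_j]-\mathbb EZ$ and $V=\sum_j\|v_j\|^2$. The last bound gives $\operatorname{Var}(\sum_jv_j)\le2V$. Thus $V=\operatorname{Cov}(Z,\sum_jv_j)\le\sqrt{2V\operatorname{Var}Z}$. ∎

**Lemma 6.** *Let $\sigma>0$ and $0<\delta<1$. There is $c_1>0$ such that the following holds for every $A>0$ and every sufficiently large multiple $q$ of $K-1$. Put $X=\mathbb F_2^q\setminus\{0\}$.*

*For every $\tau\in\mathbb R$ there is a block of $m\le C(1+|\tau|)^4$ slots, where $C$ does not depend on $\tau$. It carries a random binary table $Y$ and, for each $x\in X$, a codeword $c_x$ and a complex random variable $g_x$ with $|g_x|\le1$. These have the following properties.*

**(a)** *$\mathbb E[g_x\mid Y[c_{x'}]]=0$ for $x'\ne x$. For each $x$ there is a slot in which $c_x$, and no other codeword, plays action $1$.*

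**(b)** *Every slate $b$ satisfies $\operatorname{avg}_x\mathbb E|\mathbb E[g_x\mid Y[b]]|^2\le v:=2e^{-2A(K-1-\delta)}$.*

**(c)** *The law of $|Y[c_x]|$ and the polynomial $F(z)=\mathbb E[g_xz^{|Y[c_x]|}]=\sum_nF_nz^n$ do not depend on $x$. For $z=z(s)$, with $s$ in the rectangle $\Omega_\tau=\{-c_1<\operatorname{Re}s<\sigma,\ |\operatorname{Im}s-2\tau|<2\}$,*
$$|F(z)|\ge c_1e^{-A(\sigma+\delta)},\qquad\sum_n|F_n|\max\{1,|z|\}^n\le2^{K+1}.$$

*Proof.* Let $\eta_0>0$ be small in terms of $K,\sigma,\delta$, and put $\eta=\eta_0/(1+\tau^2)$. An integer $L$ is chosen at the end.

**Construction.** For $l=1,\dots,L$, there is a slot $(W,l)$ for each invertible matrix $W$ and a slot $(x,l)$ for each $x\in X$. Assign actions $a_1,\dots,a_q\in\{1,\dots,K-1\}$ to the row indices, using each action equally often.

The codeword $c_x$ plays $a_j$ in $(W,l)$ if $x$ is row $j$ of $W$. It plays $1$ in the slots $(x,l)$, and $K$ everywhere else. The fraction of matrices that have $x$ as a row is $p_0=q/(2^q-1)$.

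Draw $y$ uniformly from $X$. Each source below draws its own geometric count $N$, as in Lemma 4, and places $N$ independent marks on entries of the table. The counts are independent of $y$, and the sources are independent given $y$. An entry equals $1$ exactly when it is marked.

- The *default source* marks action $K$ in a uniformly random slot $(W,l)$.
- For each $x$ with $\langle x,y\rangle=1$ and each $a<K$, *source $(x,a)$* picks $(W,j,l)$ uniformly subject to $h_j(W)=(x,y)$ and $a_j=a$. It marks action $a$ in slot $(W,l)$.
- For each $x$, the *key source of $x$* marks action $1$ in a uniformly random slot $(x,l)$.

Each source gets a weight $\psi(N)$ from Lemma 4. The sources $(x,a)$ use $I=e^{-As/K}$ and the parameter $\tau$. The default source uses the same $I$ and the parameter $\tau/(1-p_0)$. The key sources use $I(z)=(\rho-z)/(1-\rho z)$ and the parameter $\tau$, so their weights have mean zero.

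If $\langle x,y\rangle=0$, put $g_x=0$. Otherwise let $g_x$ be the product of $K+1$ weights: those of the default source, the sources $(x,a)$ and the key source of $x$.

**Part (a).** A codeword $c_{x'}$ with $x'\neq x$ sees no entry that the key source of $x$ can mark. The weight of that source is centered and independent of $y$ and of the other sources. The slot $(x,1)$ has the second property.

**Part (b).** Reveal $y$ and, for each source, the sequence of its marks that land on entries chosen by $b$. This determines $Y[b]$, so by Jensen's inequality it suffices to condition on this larger information. Given the number of revealed marks of a source, their positions are independent of its count. On the event $h=(x,y)\in H$, the quantity to be bounded therefore factorizes over the sources. Every factor is at most $1$.

Let $Z_a(W)$ be the fraction of $l$ for which $b$ plays $a$ in $(W,l)$. A default mark is revealed with probability $p_K=\mathbb EZ_K$. A mark of source $(x,a)$ is revealed with probability
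$$p_a=\frac{K-1}q\sum_{j:\,a_j=a}\mathbb E[Z_a\mid h_j=h].$$
For uniform $h\in H$, the sum $p_1+\dots+p_K$ has mean $1$. By Lemma 5 and the Cauchy–Schwarz inequality, its variance is at most $\frac{2K^2}q\sum_a\operatorname{Var}Z_a\le\frac{2K^2}q$. So it exceeds $1+\eta_0$ with probability at most $2K^2/(q\eta_0^2)$. For large $q$ this is at most $v/2$.

Otherwise $\sum_a(p_a+\eta)^{-1}\ge K^2/(1+(K+1)\eta_0)\ge K(K-\delta)$. Lemma 4 then bounds the product of the factors by $e^{-2A(K-1-\delta)}=v/2$.

**Part (c).** For invertible $U$, the map $(W,x,y)\mapsto(WU,xU,U^{-1}y)$ preserves the construction. These maps act transitively on $X$, which gives the independence of $x$.

Suppose that $\langle x,y\rangle=1$. If $h_j(W)=(x',y)$ with $x'\ne x$, then $x$ is not a row of $W$, because every row other than $x'$ is orthogonal to $y$. So $c_x$ misses all marks of the sources $(x',a)$. It collects all marks of the sources $(x,a)$ and of its own key source, and each default mark with probability $1-p_0$. If marks were counted with multiplicity, $F$ would therefore equal
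$$F^\circ(z)=\mathbb P(\langle x,y\rangle=1)\cdot\eta G_{\rm key}(\rho z)\cdot\big(\eta G(\rho z)\big)^{K-1}\cdot\eta G_{\rm def}\big(\rho(p_0+(1-p_0)z)\big).$$
Here $G_{\rm key}$, $G$ and $G_{\rm def}$ are the functions of Lemma 4 for the three kinds of source, and the first factor is at least $\frac12$.

Use the coordinate $u=1/(1-z)=(s+1)/2$, in which
$$G=e^{-A(2u-1)/K}\,\frac{u^2}{(u-i\tau)^2}.$$
Take $c_1\le\eta_0/50$. On $\Omega_\tau$ we have $(1+\tau^2)/40\le|u|^2\le C_\sigma(1+\tau^2)$ and $|u-i\tau|\le C_\sigma$.

Replacing $z$ by $\rho z$ changes $u$ to $u/(\rho+\eta u)=u+O_\sigma(\eta_0)$. Replacing $z$ by $p_0+(1-p_0)z$ changes $u$ to $u/(1-p_0)$, which matches the parameter of the default source. For the key source, $I(\rho z)=\rho/(\rho^2+(1-\rho^2)u)$ has modulus at least $\frac12$.

Consequently, for small $\eta_0$ and $p_0$, the key factor has modulus at least $c_\sigma\eta_0$. Each of the other $K$ source factors has modulus at least $c_\sigma\eta_0e^{-A(\sigma+\delta)/K}$. This gives
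$$|F^\circ|\ge2c_1e^{-A(\sigma+\delta)}\quad\text{on }\Omega_\tau,$$
with $c_1$ independent of $A$, $q$ and $\tau$.

It remains to handle coinciding marks. On $\Omega_\tau$ we have $|z|^2=1-\operatorname{Re}s/|u|^2\le1+\eta$, so $|z|\le R:=1+\eta/2$. Each count satisfies $\mathbb ER^N\le2$ and $\mathbb E[N^2R^N]\le16/\eta^2$. The first inequality gives the bound on the coefficients of $F$. Two given marks coincide with probability at most $1/L$, so the two inequalities together give $|F-F^\circ|\le C_K/(\eta^2L)$. Taking $L=\lceil C\eta^{-2}\rceil$, with $C$ large and independent of $\tau$, completes the proof. ∎

Products of blocks give hard instances. For a power series with summable coefficients, write $\langle\varphi,\sum_n a_nz^n\rangle=\sum_n a_n\varphi(n)$.

**Lemma 7.** *Let $\varphi$ be nonconstant, and take a block from Lemma 6 with $q$ large in terms of $\varphi$. Let $J\ge1$, $k\ge0$ and $M=Jm+k$. Suppose that $\kappa\in(0,1]$, $Q>0$ and $T$ satisfy $\kappa^2(Qv^J+T|X|^{-J})\le1$. Then*
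$$\mathcal R^*(T,M)\ge cM^{-2}\min\big\{Q,\ \kappa T\,|\langle\varphi,z^kF^J\rangle|\big\},$$
*where $c>0$ depends only on $\varphi$.*

*Proof.* Divide the slots into $J$ blocks and $k$ extra slots. Call a slate *proper* if it plays a codeword in every block.

**Making improper slates costly.** A bounded nonconstant sequence has a nonzero first difference at some $n_1$ and a nonzero second difference at some $n_2$. Let $\xi$ and $\xi'$ be binary functions of the actions in two different slots. Give some other slots the constant reward $1$ and the rest $0$. In this way, deterministic tables realize the rewards
$$\varphi(n_1+\xi),\qquad\varphi(n_1+1-\xi),\qquad\varphi(n_2+\xi+\xi'),\qquad\varphi(n_2+\xi+1-\xi').$$
Up to additive constants and positive factors, the first two are $\xi$ and $-\xi$, and $\pm\xi'$ arise in the same way. The last two have opposite nonzero coefficients of $\xi\xi'$. Mixtures therefore realize a constant plus $\pm c_\varphi\xi\xi'$, for some $c_\varphi\in(0,1]$.

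Within a block, let $e_x$ indicate that action $1$ is played in the slot given by Lemma 6(a). The integer
$$\Big(\sum_xe_x-1\Big)^2+\sum_x\sum_ie_x\,\mathbb I\{b_i\ne c_x(i)\}$$
is nonnegative and vanishes exactly on codewords. Its sum over the blocks is a constant plus at most $3M^2$ terms of the form $\pm\xi\xi'$. Mix the tables that realize the negatives of these terms. Under the resulting *penalty law*, all proper slates have the same mean reward. Every improper slate earns at least $4\theta$ less, where $\theta=c_\varphi/(12M^2)$.

**The instances.** Under $P_0$, the table comes from the penalty law with probability $1-\theta$. Otherwise the blocks are independent copies of the table of Lemma 6, and the extra slots have reward $1$.

Put $\varepsilon=|\langle\varphi,z^kF^J\rangle|$, and choose $|\omega|=1$ with $\omega\langle\varphi,z^kF^J\rangle=\varepsilon$. For $x\in X^J$, define $P_x$ by tilting the second part of the mixture with the density
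$$1+\frac\kappa2\operatorname{Re}\Big(\omega\prod_{j=1}^Jg^{(j)}_{x_j}\Big),$$
where $g^{(j)}$ belongs to block $j$.

By Lemma 6(a) and (c), the proper slates that play $(c_{x_1},\dots,c_{x_J})$ earn $\theta\kappa\varepsilon/2$ more than all other proper slates. Improper slates have regret at least $4\theta(1-\theta)-\theta\ge\theta$. By (a), (b) and the independence of the blocks,
$$\chi(b)\le\tfrac14\kappa^2v^J\ \text{ for every } b,\qquad\chi(b)\le\tfrac14\kappa^2|X|^{-J}\ \text{ for proper } b.$$

**Bounding the regret.** Say that a policy *succeeds* if it plays at most $Q$ improper slates and plays $(c_{x_1},\dots,c_{x_J})$ in more than $T/2$ rounds. Modify the policy so that it switches permanently to a proper slate just before it would exceed $Q$ improper plays. This cannot lower the probability of success.

The modified policy has $\sum_t\chi(b_t)\le\frac14$, and the success events for different $x$ are disjoint. By Lemma 2, the average probability of success is at most $|X|^{-J}+\sqrt{1/8}<\frac23$. When the original policy fails, its regret is at least $\min\{\theta Q,\theta\kappa\varepsilon T/4\}$. ∎

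**Theorem 2.** *Let $K\ge2$ and let $\varphi$ be any link. If $\sigma(\varphi)<\infty$, then*
$$\alpha_K(\varphi)=\max\Big\{\frac23,\ \frac{2K-2}{2K-2+\sigma(\varphi)}\Big\}.$$
*If $\sigma(\varphi)=\infty$, then $\alpha_K(\varphi)\le2/3$.*

*Proof.* Proposition 1 gives the upper bounds; the case $\sigma(\varphi)=0$ is trivial. Constant links have infinite index, so let $\varphi$ be nonconstant. Suppose that $\alpha\in(0,1)$ is attainable. It suffices to prove $\sigma(\varphi)\ge\sigma$ in two cases:

- (i) $0<\sigma<(2K-2)(1-\alpha)/\alpha$;
- (ii) $\alpha<2/3$, and $\sigma>0$ is arbitrary.

**Choosing the parameters.** We need $\delta$, $A$, $\beta>1$ and $\kappa_0\in(0,1]$ such that
$$\kappa_0^{-2}v^{-1}>\beta^\alpha,\qquad r:=\beta^{\alpha-1}/\kappa_0\le\tfrac12c_1e^{-A(\sigma+\delta)}.\tag{4.3}$$
In case (i), take $\delta$ so small that $(\sigma+2\delta)\alpha/(1-\alpha)<2(K-1-\delta)$. Put $\kappa_0=1$ and $\beta=e^{A(\sigma+2\delta)/(1-\alpha)}$, and take $A$ large. In case (ii), put $\delta=\frac12$, $A=1$ and $\kappa_0=\beta^{-1/3}$, and take $\beta$ large.

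Then fix $q$ large enough for Lemmas 6 and 7, with $|X|\ge4\beta$. None of these choices depends on $\tau$, and neither do the constants below.

**Small regret implies decay.** Fix $\tau$ and its block. Apply Lemma 7 with $\kappa=\kappa_0^J$, $Q=\frac12(\kappa_0^2v)^{-J}$ and $T=\lceil\beta^J\rceil$. Since $\alpha$ is attainable,
$$\min\big\{Q,\ \kappa T|\langle\varphi,z^kF^J\rangle|\big\}\le CM^C\beta^{\alpha J}.$$
It follows that
$$|\langle\varphi,z^kF^J\rangle|\le C(1+Jm+k)^Cr^J\qquad\text{for all }J,k\ge0.\tag{4.4}$$
This is immediate if the minimum is its second term. If the minimum is $Q$, the first inequality of (4.3) gives $J\le C\log M$. Then (4.4) holds with a larger $C$, because its left side is at most $1$. The case $J=0$ is trivial.

**Decay implies continuation.** Let $w\in z(\Omega_\tau)$. By Lemma 6(c) and (4.3), $|F(w)|\ge2r$. The quotient $D_w(z)=(F(w)-F(z))/(w-z)$ is a polynomial in $z$ and $w$. As a polynomial in $z$, it has degree less than $m$, and the moduli of its coefficients sum to at most $2^{K+1}m$. By (4.4), the series
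$$\Psi_\tau(w)=\sum_{J\ge0}\frac{\langle\varphi,D_wF^J\rangle}{F(w)^{J+1}}$$
converges uniformly. Its sum is holomorphic, with modulus at most $Cm^C\le C'(1+|\tau|)^{C'}$.

Suppose in addition that $|w|>1$. Pair $\varphi$ with the identity
$$\frac1{w-z}=\sum_{j<J}\frac{D_w(z)F(z)^j}{F(w)^{j+1}}+\frac{F(z)^J}{F(w)^J}\sum_{k\ge0}\frac{z^k}{w^{k+1}} .$$
The left side gives $\hat\varphi(w)$. By (4.4), the last term contributes at most $C2^{-J}\sum_k(1+Jm+k)^C|w|^{-k-1}$, which tends to zero as $J\to\infty$. So $\Psi_\tau=\hat\varphi$ on the part of $\Omega_\tau$ where $\operatorname{Re}s<0$.

Any nonempty intersection of two rectangles $\Omega_\tau$ is connected and meets $\operatorname{Re}s<0$. The functions $\Psi_\tau$ therefore agree on overlaps. Together they extend $\hat\varphi(z(s))$ to the strip $-c_1<\operatorname{Re}s<\sigma$, with polynomial growth. For $\operatorname{Re}s\le-c_1$, polynomial growth follows from $|\hat\varphi(z)|\le1/(|z|-1)$. Hence $\sigma(\varphi)\ge\sigma$. ∎

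**Corollary 3.** *The indices and exponents below are exact. Here $k\ge1$ and $0<r<1$ are fixed.*

| Reward | $\sigma(\varphi)$ | $\alpha_K(\varphi)$ |
|---|---|---|
| $k$-th largest; mean of the $k$ largest; $\varphi(n)=\frac n{n+1}$ | $1$ | $\frac{2K-2}{2K-1}$ |
| $\varphi(n)=1-r^n$ | $\frac{1+r}{1-r}$ | $\max\big\{\frac23,\frac{(2K-2)(1-r)}{(2K-2)(1-r)+1+r}\big\}$ |
| $\varphi(n)=\frac12(1+(-r)^n)$ | $\frac{1-r}{1+r}$ | $\frac{(2K-2)(1+r)}{(2K-2)(1+r)+1-r}$ |
| parity | $0$ | $1$ |

*Proof.* A constant link has a transform that is linear in $s$. The sequence $\zeta^n$ has transform $1/(z-\zeta)$, with a pole at $s(\zeta)$. A nonzero finitely supported sequence has its only pole at $z=0$, where $s=1$. The sequence $1/(n+1)$ has transform $\log\frac{1-s}2$. Now apply Theorem 2. ∎

The exponent $2/3$, which [1] obtains for all rewards under independence, thus survives arbitrary dependence exactly when $K\le\sigma(\varphi)+1$. For the click model $1-r^n$ this means that the click probability of a relevant item is at most $2/K$.

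## 5 Conclusion

With dependent slots, $T$ rounds allow an agent to exploit the interactions of a symmetric reward function up to order about $\sqrt{M\log T}$. This determines which symmetric rewards admit regret $\mathrm{poly}(M)T^\alpha$ with $\alpha<1$. For a fixed link of finite index, uniform exploration followed by commitment achieves the best exponent.

The results have limits. They ignore factors polynomial in $M$, and the constants in the lower bound of Theorem 2 are very large. The hard instances are general tables, so the structure of a particular auction may allow smaller regret. For links of infinite index we prove only an upper bound. Like the algorithm of [1], ETC-DEP enumerates the slates.

The main open problem is to remove symmetry. Condition (4.2) is then insufficient. The parity of $\lfloor\sqrt M\rfloor$ slots satisfies it, yet Theorem 1, applied to those slots, rules out every $\alpha<1$.
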